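# A Short Proof of Equality of Opportunity in Rankings with Position Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by its use in large recommendation systems, we revisit the theorem of Nandy, Sepehri, Basu, Logan, Agarwal and El Karoui that a weighted CDF transformation of scores gives equality of opportunity under position bias. We give a proof with one displayed identity and no sums over positions. Both parts of the theorem, and its corollary on exposure, are read off from a single independence property. We then examine two conditions that the original proof uses without stating them. Without them the printed statement is false. One is continuity of the scores. The other concerns the competing candidates: it holds when candidates are i.i.d., and it is necessary if the conclusions are to hold for every position bias.

## 1 Introduction

Equality of opportunity (EO) [1] is one of the standard fairness requirements in machine learning. For scores, it asks that items with a positive outcome have the same score distribution in every group. Rankings complicate matters, because the outcome is typically a click and clicks depend on position. Transforming the scores therefore changes the very event on which one conditions.

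Nandy et al. [7, Theorem 1] address this by passing each score through the cumulative distribution function (CDF) of the clicked scores in its group, with each click weighted by the inverse of its position bias. The result reappears with the same hypotheses in [6, Section 4.1]. The proof in [7, Appendix A.2], the simplest known to us, splits the score distribution by position. One auxiliary claim handles scores at a fixed position, and a second computes the distribution of clicked positions by Bayes' rule. Both claims are applied to the old ranking and again to the new one. The corollary on exposure takes a further calculation.

In Section 2 we replace all of this by one statement: among relevant items, the group is independent of the new score, the new position and the new click, taken jointly. We keep from [7] the idea of identifying the weighted CDF with a counterfactual CDF. We obtain that identification from the classical inverse probability identity of Horvitz and Thompson [2], which was applied to clicks in [3]. Related reweighting for EO with censored data appears in [4].

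Section 3 concerns the hypotheses. For arbitrary candidate sets the printed theorem is false, so it cannot be proved word for word. We prove both of its conclusions under the conditions on which its original proof already relies, and we determine exactly when they hold for every position bias. The underlying issue, that scores concern single items while rankings depend on whole queries, is also discussed in [5, 9] in connection with other fairness questions. All proofs are in the Appendix.

## 2 Equality of opportunity in rankings through independence

We begin with the setting of [7]. A random query has $K$ candidate documents, ranked by decreasing score with ties broken at random. Pick one candidate uniformly at random. Let $S=s(X)$ be its score, $C$ its group and $\gamma$ its position. Let $D$ record the query, the features, scores and groups of its candidates, the tie-breaking variables and the candidate picked. Thus $S$, $C$ and $\gamma$ are functions of $D$.

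Let $Y(j)\in\{0,1\}$ be the response the document would receive at position $j$. We call a positive response a *click*, and we call the document *relevant* if $Y(1)=1$. There are finitely many groups, each with $\mathbb P(C=c,\,Y(1)=1)>0$.

**Definition 1 (EO in rankings [7]).** A score $S$ with induced position $\gamma$ satisfies EO if the law of $S$ given $C=c$ and $Y(\gamma)=1$ does not depend on $c$.

### 2.1 Position bias and the weighted CDF

**Assumption 1 ([7]).** There are constants $w_j>0$ such that, for every position $j$,

1. (Homogeneity) $\mathbb P(Y(j)=1\mid Y(1)=1,\,D)=w_j$, and
2. (Hierarchy) $\mathbb P(Y(j)=1\mid Y(1)=0,\,D)=0$.

Positivity of $w_j$ is implicit in [7], where the weights are $1/w_j$. The CDF of the clicked scores in group $c$, with weights $1/w_\gamma$, is

$$
F_c^*(t)=\frac{\mathbb E\big[1_{\{S\le t,\;C=c\}}\;Y(\gamma)/w_\gamma\big]}{\mathbb E\big[1_{\{C=c\}}\;Y(\gamma)/w_\gamma\big]}. \tag{1}
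$$

The transformed score is $\tilde S=F_C^*(S)$. We write $\tilde\gamma$ for the position of the document once all candidates are reranked by their transformed scores. Both $\tilde S$ and $\tilde\gamma$ are functions of $D$.

### 2.2 A single independence property

**Assumption 2.**

1. (Continuity) Given $C=c$ and $Y(1)=1$, the score $S$ has a continuous CDF.
2. (Neutral competition) Given $Y(1)=1$ and $\tilde S$, the position $\tilde\gamma$ is independent of $C$.

Both conditions are used in [7, Appendix A.2]. That proof asserts that $\tilde S$ is uniform among the relevant documents of each group, which requires continuity. It then asserts that $(\tilde S,\tilde\gamma)$ has the same law in each of these groups. Given uniformity, this assertion is equivalent to neutral competition.

Neutral competition is automatic if position is modeled as a function of the document's own score. It also holds when the triples (score, group, relevance) of the $K$ candidates are i.i.d., which is the sampling model behind the simulations of [7]. We verify this as part of the theorem.

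**Theorem 1.** *Under Assumptions 1 and 2, the group $C$ is independent of $(\tilde S,\tilde\gamma,Y(\tilde\gamma))$ given $Y(1)=1$. In particular, for all $c_1,c_2$,*

1. $\tilde\gamma\mid(C=c_1,\,Y(1)=1)\ \overset d=\ \tilde\gamma\mid(C=c_2,\,Y(1)=1)$, *and*
2. $\tilde S\mid(C=c_1,\,Y(\tilde\gamma)=1)\ \overset d=\ \tilde S\mid(C=c_2,\,Y(\tilde\gamma)=1)$.

*If the candidates are i.i.d., neutral competition holds automatically.*

Conclusions 1 and 2 are those of [7, Theorem 1], and the second says that $\tilde S$ satisfies EO. The independence property also contains [7, Corollary 1], a parity condition in the spirit of [8].

**Corollary 1.** *Under the same assumptions, the ratio of exposure to merit, $\mathbb P(Y(\tilde\gamma)=1\mid C=c)\,/\,\mathbb P(Y(1)=1\mid C=c)$, does not depend on $c$.*

## 3 A necessary condition: neutral competition

We now show that Assumption 2 is not a price paid for the shorter proof. First, neither part can be deleted.

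**Example 1 (without neutral competition):** Let $K=2$, let every document be relevant, and let $Y(2)$ be an independent fair coin, so that $w_2=1/2$. Each query has one document from group $a$, with score $U$ uniform on $[0,1)$, and one from group $b$, with score $U+1/3 \pmod 1$. Assumption 1 and continuity hold. Both scores are uniform, so $\tilde S=S$.

The document from $a$ is first exactly when its score is at least $2/3$. The document from $b$ is first exactly when its score is at least $1/3$. This gives the following values.

| | $c=a$ | $c=b$ |
|---|---|---|
| $\mathbb P(\tilde\gamma=1\mid C=c,\,Y(1)=1)$ | $1/3$ | $2/3$ |
| $\mathbb P(Y(\tilde\gamma)=1\mid C=c)$ | $2/3$ | $5/6$ |
| $\mathbb P(\tilde S\le 1/3,\,Y(\tilde\gamma)=1\mid C=c)$ | $1/6$ | $1/6$ |
| $\mathbb P(\tilde S\le 1/3\mid C=c,\,Y(\tilde\gamma)=1)$ | $1/4$ | $1/5$ |

The first row contradicts conclusion 1, the second contradicts the conclusion of Corollary 1, and the last contradicts conclusion 2.

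**Example 2 (without continuity):** Take i.i.d. candidates, with a constant score in group $a$ and a uniform score in group $b$, all of them relevant. Then $\tilde S=1$ in group $a$, while $\tilde S<1$ almost surely in group $b$. Hence conclusion 2 fails.

The theorem in [7] puts no restriction on the shape of the position bias. The next result, which does not assume continuity, identifies all query distributions for which such a guarantee is true.

**Proposition 1.** *Fix the joint law of $(D,Y(1))$. The following are equivalent.*

*(i) Conclusions 1 and 2 hold under Assumption 1 for every position bias $1=w_1>\dots>w_K>0$.*

*(ii) Competition is neutral, and $\tilde S$ is independent of $C$ given $Y(1)=1$.*

*Under continuity, (ii) reduces to neutral competition.*

So neutral competition cannot be replaced in Theorem 1 by any weaker condition on the law of $(D,Y(1))$.

## 4 Conclusion

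We have given 1) a short proof of the weighted CDF theorem and its corollary through one independence property, 2) examples showing that two unstated conditions are needed, and 3) an exact description of the query distributions for which the guarantee holds under every position bias.

## Broader impact

A fairness guarantee may be relied on in deployment, so its conditions matter. If the relevant members of one group face stronger competitors than equally scored members of another, the transformation can leave exposure unequal. Comparing positions across groups at equal transformed scores is therefore a useful check. Our results concern population quantities and do not cover errors in estimating $w_j$ or $F_c^*$.

## A Appendix

### A.1 Proofs of Section 2

**Proof of Theorem 1.** Let $\mathbb Q=\mathbb P(\,\cdot\mid Y(1)=1)$. By hierarchy, only relevant documents are clicked. So replacing $\mathbb P$ by $\mathbb Q$ changes neither the ratio (1) nor any law conditioned on a click. By homogeneity, for any position $\rho$ that is a function of $D$,

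$$
\mathbb Q\big(Y(\rho)=1\mid D\big)=w_\rho. \tag{2}
$$

Taking $\rho=\gamma$, the factor $Y(\gamma)/w_\gamma$ has $\mathbb Q$-mean one given $D$, so we may erase it from both expectations in (1). This leaves $F_c^*(t)=\mathbb Q(S\le t\mid C=c)$.

Now reveal $\tilde S$, $\tilde\gamma$ and $Y(\tilde\gamma)$ in this order, under $\mathbb Q(\,\cdot\mid C=c)$.

- The first is uniform on $[0,1]$. Indeed, for $0<u<1$ continuity gives a largest $t$ with $F_c^*(t)=u$, and $\{\tilde S\le u\}=\{S\le t\}$ has probability $u$.
- Given the first, the second has a law that does not involve $c$, by neutral competition.
- Given the first two, the third is Bernoulli$(w_{\tilde\gamma})$, by (2) with $\rho=\tilde\gamma$.

Hence their joint law does not depend on $c$. Conclusion 1 follows by taking the law of the second variable. Conclusion 2 follows by taking the law of the first given that the third equals one.

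Finally, $\tilde\gamma$ is a function of $\tilde S$ and $Z$, where $Z$ lists the transformed scores of the other candidates and the tie-breaking variables. For i.i.d. candidates, $Z$ is independent of $(\tilde S,C,Y(1))$, so competition is neutral. ∎

**Proof of Corollary 1.** By hierarchy, the ratio is $\mathbb Q(Y(\tilde\gamma)=1\mid C=c)$, the mean of the third variable above. ∎

### A.2 Proofs of Section 3

**Proof of Proposition 1.** The identity $F_c^*(t)=\mathbb Q(S\le t\mid C=c)$ used only Assumption 1. It shows that $\tilde S$ and $\tilde\gamma$ do not depend on $w$. In the proof of Theorem 1, continuity served only to give $\tilde S$ the same $\mathbb Q$-law in every group. That proof therefore shows that (ii) implies (i), and it also gives the last sentence of the proposition.

Assume (i). Every $w$ in (i) is realized by taking $Y(j)=Y(1)B_j$, with Bernoulli$(w_j)$ variables $B_j$ independent of $(D,Y(1))$. Put $p_c(t,j)=\mathbb Q(\tilde S\le t,\ \tilde\gamma=j\mid C=c)$, which does not depend on $w$. By (2), and since $\tilde S\le1$,

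$$
\mathbb P\big(\tilde S\le t\mid C=c,\,Y(\tilde\gamma)=1\big)=\frac{\sum_j w_j\,p_c(t,j)}{\sum_j w_j\,p_c(1,j)}.
$$

Conclusion 1 makes the denominator the same for all groups, and conclusion 2 then does the same for the numerator. So for any $t,c_1,c_2$, the expression

$$
\sum_j w_j\,\big[p_{c_1}(t,j)-p_{c_2}(t,j)\big],\qquad w_1=1,
$$

is an affine function of $(w_2,\dots,w_K)$ that vanishes on a nonempty open set. All its coefficients are therefore zero. Thus $(\tilde S,\tilde\gamma)$ is independent of $C$ under $\mathbb Q$, which gives both parts of (ii). ∎
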